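# Exact Weighted Model Integration: Unconditional Limits from the Length of the Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model integration (WMI) computes probabilities over regions described by logical and linear constraints. Zeng et al. (2020) proved that exact WMI is #P-hard on primal graphs of treewidth two and logarithmic diameter. For solvers that return the answer as a fraction, we strengthen this to an exponential lower bound that needs no complexity assumption. It holds with high probability for a family of random unweighted conjunctions of two-variable inequalities.

We also determine how long the answer can be on every fixed primal graph $G$. For constant weights and bounded regions, the worst-case length on inputs of size $N$ is $N^{\sigma(G)-o(1)}$. Here $\sigma(G)$ is a combinatorial parameter that equals the circumference on triangle-free graphs. For polynomial weights and bounded regions, WMI on a class of graphs is in $\mathrm{FP}^{\#\mathrm P}$ if and only if the class has bounded circumference.

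Our main tool applies to any unweighted formula with a bounded region and sufficiently, but polynomially, many random low-order bits in its coefficients. With high probability, the denominator of its volume has length equal, up to a polynomial factor, to the number of irreducible determinants at its corners.

## 1 Introduction

Suppose that a controller has several real-valued states, each constrained by the next, and that the last one feeds back into the first. We want the probability that all the constraints hold. Weighted model integration (WMI) [4] expresses this query as an integral over the solutions of a formula. With rational data and polynomial weights the answer is rational, and an exact solver is expected to return it.

Zeng, Morettin, Yan, Vergari and Van den Broeck [1] studied this task through the primal graph of the formula. They proved it #P-hard on trees of linear diameter and on graphs of treewidth two and logarithmic diameter. These results concern worst-case instances, and they exclude efficient solvers only under a complexity assumption. They also give the same verdict on trees and on graphs with cycles.

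We show that long cycles cause a stronger obstruction: the answer becomes too long to write down. Lawrence [5] discovered this phenomenon for a particular family of polytopes. We determine on which primal graphs it occurs and how severe it is on each. We also characterize it for every unweighted formula after a random perturbation.

For polynomial weights and bounded regions, we prove the following.

1. At treewidth two and logarithmic diameter, exact WMI on $n$ variables needs time $\Omega(2^n/n)$, unconditionally (Theorem 3.5).
2. On each fixed graph $G$, the worst-case answer length has exponent exactly $\sigma(G)$ for constant weights. For polynomial weights the exponent lies between $\sigma(G)$ and $\sigma(G)+1$ (Theorem 3.3).
3. Exact WMI on a graph class is in $\mathrm{FP}^{\#\mathrm P}$ exactly when the circumference is bounded (Corollary 3.4).
4. For a sufficiently perturbed unweighted formula, the length of the denominator is determined, with high probability and up to a polynomial factor, by the corners of the feasible region (Theorem 4.3).

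All lower bounds concern solvers that output a fraction. They do not apply to approximation, threshold queries or unevaluated expressions. On trees with polynomial weights the answers are short, so hardness there remains conditional.

Section 2 fixes the setting. Section 3 states the hardness results, and Section 4 develops the perturbation theorem behind them. Section 5 discusses earlier work. Appendix A contains complete proofs.

## 2 Background

**Notation.** Logarithms are binary. For a rational $q$ in lowest terms, $\operatorname{den}(q)$ is its denominator and $\operatorname{len}(q)$ is the total number of bits in its numerator and denominator. A subscript in $O_G$ or $\Omega_G$ allows the constant to depend on $G$. The class $\mathrm{FP}^{\#\mathrm P}$ consists of the functions computable in polynomial time with a #P oracle. The circumference $\operatorname{circ}(G)$ is the length of a longest cycle. For a forest we set it to $2$ if there is an edge, and to $1$ otherwise.

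**Formulas.** A formula $\Delta$ is a CNF over real variables $x_1,\dots,x_n$ and atoms $a_i\cdot x\le b_i$ for $i\in[m]$, with integer coefficients and $a_i\ne0$. The *scope* of an atom is the set of variables written in it. The rows $a_i$ form the matrix $A$. Boolean variables can be encoded by real ones without changing the dependency structure [3].

**Definition 2.1.** *(Primal graph)* The primal graph of $\Delta$ has the variables as vertices. Two variables are adjacent when some clause mentions both. In particular, every scope is a clique.

**Definition 2.2.** *(WMI)* A model is a formula $\Delta$ with weight functions attached to literals over its atoms. Its value is the integral, over the region $\{x: x\models\Delta\}$, of the product of the weights of the literals true at $x$. An *exact solver* outputs two binary integers whose ratio is this value.

Except in Proposition 3.6, the region is bounded and the weights are polynomials with rational coefficients and unary exponents. We write $N$ for the input length and $d\le N$ for the sum of the degrees of the weights. A model is *unweighted* if all weights are $1$. Its value is then $\operatorname{vol}(\Delta)$.

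Following [1], $\mathcal{WMI}(\boldsymbol\Omega,f,t)$ is the class of problems with weights in the family $\boldsymbol\Omega$, diameter $\Theta(f(n))$ and treewidth $t$.

**Blocks.** Let $Z$ be the $m\times n$ matrix with an independent indeterminate $z_{iv}$ wherever $x_v$ is in the scope of atom $i$, and zeros elsewhere. Thus $A$ is an evaluation of $Z$.

**Definition 2.3.** *(Block)* A square submatrix of $Z$ is *fully indecomposable* if its rows can be permuted so that the diagonal is nonzero and the digraph of nonzero off-diagonal entries is strongly connected. Its determinant, taken up to sign, is a *block*. The *order* of the block is the number of rows.

We use a classical theorem of Frobenius; see [7, Chapters 4 and 9].

**Fact 2.4.** *Every block is an irreducible polynomial. Every nonzero minor of $Z$ is, up to sign, a product of distinct blocks.*

A block determines its row set and its column set, because each of its monomials meets all of these rows and columns.

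**Example 2.5.** Take the constraints $0\le x_i-c_ix_{i+1}\le1$ for $i\in[n]$, with indices modulo $n$ and $c_1\cdots c_n\ne1$. They have volume $1/|1-c_1\cdots c_n|$. The denominator is the value of one block of order $n$. If each constraint could choose among several slopes, exponentially many such blocks would appear.

## 3 On the unconditional hardness of WMI

Example 2.5 suggests measuring the largest set of variables that the constraints can force to be solved for simultaneously.

**Definition 3.1.** *(Coupling number)* A nonempty vertex set $S$ of $G$ is *coupled* if one can choose cliques $K_u$ with $u\in K_u\subseteq S$, one for each $u\in S$, so that the arcs $u\to v$ for $v\in K_u\setminus\{u\}$ form a strongly connected digraph on $S$. The *coupling number* $\sigma(G)$ is the largest size of a coupled set.

**Lemma 3.2.** *Every block of a formula with primal graph $G$ has order at most $\sigma(G)$. With $c=\operatorname{circ}(G)$, we have $c\le\sigma(G)\le c^{c^2}$. If $G$ is triangle-free, then $\sigma(G)=c$.*

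The coupling number is the exact exponent of the answer length.

**Theorem 3.3.** *Let $G$ have $n$ vertices, and let $\sigma=\sigma(G)$.*

*i) Every model with primal graph $G$, polynomial weights and a bounded region has a value of length $O\big((n+d)(n+1)^\sigma N^\sigma\big)$.*

*ii) For every sufficiently large $N$, some unweighted model of size at most $N$, with primal graph $G$ and a bounded region, has a value of length $\Omega_G\big(N^\sigma/\log^{2\sigma}N\big)$.*

*Sketch of proof.* For (i), all vertices of the region have a common denominator that is a product of blocks. For (ii), we perturb a grid of hyperplanes along a largest coupled set. Each grid point then contributes its own prime to the denominator. See Appendix A.4. □

**Corollary 3.4.** *For a class $\mathcal C$ of primal graphs, and models with polynomial weights and bounded regions, the following are equivalent.*

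*a) $\mathcal C$ has bounded circumference.*

*b) The values of models on $\mathcal C$ have length polynomial in $N$.*

*c) Exact WMI on $\mathcal C$ is in $\mathrm{FP}^{\#\mathrm P}$.*

*If these fail, no exact solver for $\mathcal C$ runs in time $f(G)N^{O(1)}$, for any function $f$ and with any oracle. This holds even for unweighted models with at most two variables per clause.*

The proof is in Appendix A.5. Together with [1, Theorem 3.3], the corollary shows that WMI on trees with polynomial weights is complete for $\mathrm{FP}^{\#\mathrm P}$ under Turing reductions.

The graphs in the proof of [1, Theorem 3.4] are trees of triangles. They have circumference three, so those instances also lie in $\mathrm{FP}^{\#\mathrm P}$. The class containing them is provably harder.

**Theorem 3.5.** *Let $\boldsymbol\Omega$ contain the constant $1$. Every exact solver for $\mathcal{WMI}(\boldsymbol\Omega,\log n,2)$ needs time $\Omega(2^n/n)$ on inputs of size polynomial in $n$.*

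*More precisely, for $n\ge6$ one can sample in polynomial time a conjunction of inequalities, each in at most two variables, whose region is bounded and whose primal graph has treewidth two and diameter $\Theta(\log n)$. With probability at least $1-2^{-n}$, the denominator of its volume has at least $2^n/(2n)$ bits.*

*Sketch of proof.* Perturb the facets of a cube along a long cycle of the graph. See Appendix A.6. □

The restriction to polynomial weights in Corollary 3.4 matters.

**Proposition 3.6.** *Suppose that $\boldsymbol\Omega$ contains the exponentiated linear functions and that unbounded regions are allowed. Then a model of size $k^{O(1)}$ on the star with $k$ leaves has a rational value of length $\Omega(2^k)$. Both $\mathcal{WMI}(\boldsymbol\Omega,n,1)$ and $\mathcal{WMI}(\boldsymbol\Omega,\log n,1)$ then require time $2^{\Omega(n)}$ on inputs of size polynomial in $n$.*

The proof is in Appendix A.7. Exponentiated linear functions are among the weight families admitted in [1]. The tractable direction of [1, Corollary 3.5] therefore cannot hold for them on unbounded regions, if rational answers must be returned as fractions.

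## 4 Perturbed formulas: corners, primes and denominators

Having many determinants does not by itself give a long answer. They may share their prime factors, and those factors may cancel in the final sum. This section shows that a random perturbation prevents both.

### 4.1 Corners

A formula is in *general position* if any hyperplanes $a_i\cdot x=b_i$ that share a point have linearly independent normals. A *basis* is a set $I$ of $n$ atoms with $\det A_I\neq0$. Its vertex is $v_I=A_I^{-1}b_I$. In general position, no other hyperplane passes through $v_I$.

**Definition 4.1.** *(Corner)* Let $\Delta$ be in general position, let $I$ be a basis, and let $s\in\{\pm1\}^I$. Make atom $i\in I$ true exactly when $s_i=1$, and give all other atoms their truth values at $v_I$. Let $\chi_I(s)\in\{0,1\}$ be the resulting value of $\Delta$, and put

$$J_I=\sum_{s\in\{\pm1\}^I}\chi_I(s)\prod_{i\in I}s_i .$$

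The basis $I$ is a *corner* if $J_I\ne0$. We write $\kappa(\Delta)$ for the number of distinct blocks that divide $\det Z_I$ for at least one corner $I$.

For a conjunction of inequalities, the corners are the vertices of the feasible polyhedron. If every inequality also involves all the variables, then $\kappa$ is the number of vertices.

### 4.2 The denominator of a perturbed formula

**Definition 4.2.** *($(R,M)$-perturbed formula)* Fix the clauses and the scopes of the atoms. To each coefficient within a scope, and to each offset $b_i$, assign an arbitrary interval of $R$ consecutive integers inside $[-M,M]$. Draw all these numbers independently and uniformly from their intervals.

An adversary thus chooses the logical structure and the leading digits, and only the low-order digits are random.

**Theorem 4.3.** *Let $\Delta$ be an $(R,M)$-perturbed formula with $n$ variables and $m$ atoms, and let $0<\delta<1$. Put*

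$$h=n\log(nM),\qquad Q=(2m+2)^{n+1}.$$

*Suppose that $\ell$ is an integer with $2^\ell\ge13nhQ^2/\delta$, and that $R$ is a power of two with $R\ge2^{7\ell^2}$. Then, with probability at least $1-\delta$, the formula is in general position and, if its region is bounded,*

$$\ell\,\kappa(\Delta)\ \le\ \log\operatorname{den}(\operatorname{vol}\Delta)\ \le\ (n+2)\,h\,\kappa(\Delta).$$

*Sketch of proof.* The randomness in $A$ gives each block a large prime factor that divides no other block. For fixed $A$, the volume is locally a polynomial in $b$ with the numbers $J_I/|\det A_I|$ among its coefficients. The randomness in $b$ keeps each of these primes in the denominator when the polynomial is evaluated. See Appendix A.2. □

The theorem needs only $O\big((n\log(m+1)+\log\log M+\log(1/\delta))^2\big)$ random bits per coefficient. As a special case, take a polytope whose inequalities involve all the variables and are perturbed in this way. With high probability, its volume has at least as many bits as the polytope has vertices.

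### 4.3 Perturbed grids

It remains to build formulas with many corner blocks on a prescribed graph.

**Proposition 4.4.** *Let $S$ be a coupled set of size $s$ in $G$, with cliques $K_u$. Let $k\ge1$ and $0<\delta<1$. There is a random unweighted formula with primal graph $G$ and a bounded region such that:*

*i) it has $2ks+O(n^2)$ atoms and clauses, and its coefficients have $O\big((s\log(2ks)+\log(1/\delta))^2\big)$ bits;*

*ii) each clause has at most two literals and at most $\max\{2,\max_u|K_u|\}$ variables, and for $k=1$ all clauses are unit clauses;*

*iii) with probability at least $1-\delta$, the denominator of its volume has at least $(2k)^s$ bits.*

*Sketch of proof.* For each $u\in S$, confine $x_u$ to $[1,2]\cup[3,4]\cup\dots\cup[2k-1,2k]$. Tilt each of the $2k$ boundaries slightly and at random, using the variables in $K_u$. All $(2k)^s$ grid points remain corners, and they have different blocks. See Appendix A.3. □

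## 5 Related Work

The closest work is [1], whose Theorem 3.4 we strengthen. Algorithms for tree-shaped WMI appear in [2, 3]. Their running-time bounds are exponential in the height or diameter of the tree.

Dyer and Frieze [6] proved that polytope volume is #P-hard and can be approximated to a prescribed precision with a #P oracle. They asked whether the exact volume always has polynomial length. Lawrence [5] answered negatively with a projective image of a cube. Both his phenomenon and his vertex formula are essential here, and Proposition 3.6 is a variant of his example. Our additions are the exponent for every primal graph, the circumference dichotomy, and the two-sided bound for arbitrary perturbed formulas.

Myrisiotis [14] studies exact threshold comparison for integrals of ReLU networks, through sums of exponentially many short rational terms. Appendix A.5 uses an expansion of this kind. We do not address threshold problems.

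Several techniques are borrowed. The perturbation model follows the smoothed analysis of Spielman and Teng [13]. It is classical that reciprocals of vertex determinants occur as coefficients of the volume polynomial. That coprime polynomials rarely share a large prime factor is the principle behind the sieves of Ekedahl [9] and Poonen [10]. We prove a version for determinants that is uniform in the dimension and holds on arbitrary intervals. Our estimate for integers without large prime factors uses Rankin's trick [11].

## 6 Conclusions

For polynomial weights on bounded regions, exact WMI admits polynomial-length answers precisely on graph classes without long cycles. Outside those classes, no oracle gives a polynomial-time exact solver, and the obstruction survives random perturbation. Two questions remain open here: the exact exponent for polynomial weights of growing degree, and the exponent on each graph when disjunctions are forbidden.

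## A Proofs

### A.1 Lemma 3.2

*Proof.* Consider a fully indecomposable submatrix with column set $S$. Let $K_u$ be the intersection of $S$ with the scope of the row whose diagonal entry is in column $u$. These cliques show that $S$ is coupled, which proves the first assertion.

A cycle is coupled, by taking $K_u$ to consist of $u$ and its successor. An edge and a single vertex are also coupled. Hence $c\le\sigma(G)$.

If $G$ is triangle-free, every out-degree in Definition 3.1 is at most one. A strongly connected digraph with this property is a single vertex or a directed cycle, possibly of length two. Hence $\sigma(G)=c$.

For the general upper bound, let $S$ be coupled. If $|S|\le2$ then $|S|\le c$, so assume $|S|\ge3$. For $v\in S$, the nonempty clique $K_v\setminus\{v\}$ lies in a single component $C$ of $G[S]-v$. No arc leaves $C\cup\{v\}$, so $C\cup\{v\}=S$. Thus $G[S]$ is 2-connected.

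By Dirac [8], a 2-connected graph of circumference at most $c$ has no path with more than $c^2$ edges. Cliques have at most $c$ vertices, so all out-degrees are at most $c-1$. Breadth-first search from any vertex gives $|S|\le\sum_{i=0}^{c^2}(c-1)^i\le c^{c^2}$. □

### A.2 Theorem 4.3

Put $X=2^\ell$. There are at most $Q$ blocks, and each satisfies $|D(A)|\le n!M^n\le2^h$. Also $|J_I|\le2^n<X$ and $R\ge X^{7\ell}$.

We use the Schwartz–Zippel lemma [12]: a nonzero polynomial of degree at most $n$ over a field vanishes with probability at most $n/r$ when its variables are independent and uniform on sets of size $r$.

**Claim A.1.** *Let $\alpha\ne0$ and $\beta$ be integers, and let $z$ be uniform on $R$ consecutive integers. With probability at least $1-6/X$, the number $\alpha z+\beta$ is nonzero and has a prime factor greater than $X$.*

*Proof.* Dividing by $\gcd(\alpha,\beta)$, we may assume that this gcd is $1$. Put $Y=X^{6\ell}$, so that $XY\le R$. The probability that $|\alpha z+\beta|<Y$ is at most $2Y/R\le2/X$.

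Suppose that $|\alpha z+\beta|\ge Y$ and all its prime factors are at most $X$. Multiplying these factors one at a time gives a divisor $e$ with $Y\le e<XY$. Let $\omega(e)$ be the number of prime factors of $e$, counted with multiplicity. Then $\omega(e)\ge6\ell$.

For fixed $e$, the condition $e\mid\alpha z+\beta$ holds on at most one residue class modulo $e$. It therefore has probability at most $1/e+1/R\le2/e$. Summing over the possible $e$ gives at most

$$2\Big(\frac23\Big)^{6\ell}\sum_e\frac{(3/2)^{\omega(e)}}e\ \le\ \frac2{X^3}\prod_{p\le X}\Big(1-\frac3{2p}\Big)^{-1}\ \le\ \frac2{X^3}\cdot4\prod_{j=3}^X\frac j{j-2}\ \le\ \frac4X .\qquad\square$$

Call $A$ *good* if every block $D$ has $D(A)\ne0$, and $D(A)$ has a prime factor $p_D>X$ that divides the value of no other block.

**Claim A.2.** *The matrix $A$ is good with probability at least $1-(7Q+2hQ^2)/X$.*

*Proof.* Write a block as $D=zC+\beta$, where $z$ is a variable occurring in $D$, and the polynomials $C\neq0$ and $\beta$ do not involve $z$. The probability that $C(A)=0$ is at most $n/R\le1/X$. Condition on all entries except $z$ and apply Claim A.1. A union bound shows that, with probability at least $1-7Q/X$, every block has a nonzero value with a prime factor greater than $X$.

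Next, list the blocks by nondecreasing order. Consider a pair $D_1,D_2$ with $D_1$ listed first. Some row or column of $D_2$ is not used by $D_1$. Expanding along it gives

$$D_2=\sum_j z_jC_j,$$

where no $z_j$ occurs in $D_1$ or in any of the cofactors. By Fact 2.4, $D_1$ does not divide $D_2$ as a polynomial. Hence it fails to divide some $C_j$. Fix such an index for this pair, and write $z=z_j$ and $C=C_j$.

Let $E(D_1,D_2)$ be the event that $D_1(A)\ne0$ and some prime $p>X$ divides $D_1(A)$ and $D_2(A)$ but not $C(A)$. Condition on all entries except $z$. This fixes $D_1(A)$ and $C(A)$, and leaves at most $h$ candidate primes. For each candidate, $p\mid D_2(A)$ forces $z$ into one residue class modulo $p$. That has probability at most $1/p+1/R\le2/X$. So the union of all these events has probability at most $2hQ^2/X$.

Finally, suppose that all block values are nonzero and that some prime $p>X$ divides two of them. Let $D_1,D_2$ be the first two such blocks in the list, and let $C$ be the cofactor chosen for this pair. By Fact 2.4, $C$ is, up to sign, a possibly empty product of blocks of smaller order than $D_2$. All of them precede $D_2$ in the list. None of them is $D_1$, since $D_1\nmid C$. Therefore $p\nmid C(A)$, and $E(D_1,D_2)$ occurs. □

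For a vector $\xi$ and a basis $I$, put $\gamma_I=A_I^{-\top}\xi$. Call $\xi$ *admissible* if all coordinates of all the vectors $\gamma_I$ are nonzero. This excludes finitely many hyperplanes, which depend only on $A$.

**Claim A.3.** *If $\Delta$ is in general position, its region is bounded, and $\xi$ is admissible, then*

$$\operatorname{vol}(\Delta)=\sum_{I\text{ basis}}J_I\,\frac{(\gamma_I\cdot b_I)^n}{n!\,|\det A_I|\prod_{i\in I}\gamma_{I,i}}.\tag{1}$$

*Proof.* Lawrence's formula [5] applies to a bounded polytope with exactly $n$ tight inequalities at each vertex. It says that the volume is the sum over the vertices $v$ of

$$\frac{(\xi\cdot v)^n}{n!\,|\det B_v|\prod_i(B_v^{-\top}\xi)_i},$$

provided that all denominators are nonzero. Here the rows of $B_v$ are the outer normals of the tight inequalities.

Apply this to the closure of each full-dimensional cell of the hyperplane arrangement that satisfies $\Delta$. Pairs consisting of such a cell and one of its vertices correspond bijectively to pairs $(I,s)$ with $\chi_I(s)=1$. The outer normals for this pair are $s_ia_i$, which multiplies the term by $\prod_is_i$. Since $\xi\cdot v_I=\gamma_I\cdot b_I$, summing gives (1). □

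**Claim A.4.** *Fix a good $A$. With probability at least $1-(2n+2)Q/X$ over $b$, the formula is in general position and, if its region is bounded, $p_D$ divides $\operatorname{den}(\operatorname{vol}\Delta)$ for every block $D$ counted by $\kappa(\Delta)$.*

*Proof.* Each minimal linearly dependent set of rows of $A$ gives a relation $\sum_i\lambda_ia_i=0$, unique up to scaling, with at most $n+1$ nonzero coefficients. Call the hyperplane $\lambda\cdot b=0$ in offset space a *wall*. There are at most $Q$ walls. If $b$ lies on no wall, the formula is in general position.

Split the interval of each offset into $R/X$ runs of $X$ consecutive integers. This partitions the possible vectors $b$ into equally likely boxes. Call a box *clean* if its convex hull meets no wall.

Fix a wall, and choose $i$ with $|\lambda_i|$ largest. If the wall meets the hull of a box with centre $o$, then $|\lambda\cdot o|\le(n+1)X|\lambda_i|/2$. Moving to the next box in direction $i$ changes $\lambda\cdot o$ by $X\lambda_i$. So the wall meets at most $n+2$ of the $R/X$ boxes on each line in that direction. Since $R/X\ge X$, the probability that $b$ lies in an unclean box is at most $(n+2)Q/X$.

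Now condition on a clean box. For a basis $I$ and an atom $j\notin I$, write $a_j=\sum_{i\in I}\mu_ia_i$. Then

$$a_j\cdot v_I-b_j=\sum_{i\in I}\mu_ib_i-b_j .$$

The right side defines a wall, so its sign is constant on the box. Hence every $J_I$ is constant on the box, and so is the set of blocks counted by $\kappa$.

Fix a rational admissible $\xi$. On the box, the right side of (1) is a fixed polynomial $F(b)$ of degree at most $n$ with rational coefficients. The monomial $\prod_{i\in I}b_i$ occurs only in the term of $I$, and its coefficient is

$$J_I/|\det A_I| .$$

Let $D$ be a block of a corner $I$, and put $p=p_D$. Then $p\mid\det A_I$, while $0<|J_I|<p$. So $F$ has a coefficient of negative $p$-adic valuation. Let $-e<0$ be the least valuation among its coefficients.

The polynomial $p^eF$ reduces modulo $p$ to a nonzero polynomial of degree at most $n$. Each $b_i$ is uniform on $X$ distinct residues, because $p>X$. By Schwartz–Zippel, $F(b)$ has valuation exactly $-e$ with probability at least $1-n/X$.

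A union bound over at most $Q$ blocks adds $nQ/X$ to the failure probability. Whenever the region is bounded, $\operatorname{vol}(\Delta)=F(b)$ by Claim A.3. □

*Proof of Theorem 4.3.* By Claims A.2 and A.4, the total failure probability is at most

$$\frac{7Q+2hQ^2+(2n+2)Q}{X}\le\frac{13nhQ^2}X\le\delta .$$

Outside this event, a bounded region has $\kappa$ distinct primes greater than $2^\ell$ in the denominator of its volume. This is the lower bound.

For the upper bound, view (1) as an identity of rational functions in $\xi$. Let $w_i$, for $i\in I$, be the columns of the adjugate of $A_I$. The term of $I$ equals

$$\frac{J_I\big(\sum_{i\in I}b_i\,\xi\cdot w_i\big)^n}{n!\,|\det A_I|\prod_{i\in I}\xi\cdot w_i}.$$

Since $a_i\cdot w_i=\det A_I$, the gcd of the entries of $w_i$ divides $\det A_I$.

For a prime $p$, extend the $p$-adic valuation $\nu_p$ to $\mathbb Q[\xi]$ by taking the minimum over coefficients. By Gauss's lemma, this extends to a valuation on $\mathbb Q(\xi)$. The displayed term has valuation at least $-\nu_p(n!)-(n+1)\nu_p(\det A_I)$.

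Let $P$ be the product of $|D(A)|$ over the $\kappa$ counted blocks. Only corners contribute to (1), and their determinants divide $P$. Hence $\operatorname{den}(\operatorname{vol}\Delta)$ divides $n!P^{n+1}$.

If $\kappa=0$, the volume is zero. Otherwise $\log(n!P^{n+1})\le h+(n+1)h\kappa\le(n+2)h\kappa$. □

### A.3 Proposition 4.4

*Proof.* We first use only the variables in $S$. Put $B=2k+1$ and $T=8sBR$, with $R$ chosen below.

For $u\in S$ and $j\in[2k]$, introduce an atom $\alpha_{u,j}$ of the form $a_{u,j}\cdot x\le b_{u,j}$, with scope $K_u$. Draw the coefficient of $x_u$ from $[T+1,T+R]$, the other coefficients from $[1,R]$, and the offset from $[jT+1,jT+R]$. For each $u$, take the clauses

$$\neg\alpha_{u,1},\qquad \alpha_{u,2i}\vee\neg\alpha_{u,2i+1}\quad(1\le i<k),\qquad \alpha_{u,2k}.\tag{2}$$

This is an $(R,M)$-perturbed formula with $s$ variables, $2ks$ atoms and $M=BT$. Take $R=2^{7\ell^2}$. Then $h=O\big(s(\ell^2+\log(2ks))\big)$, so the hypothesis of Theorem 4.3 holds for some $\ell=O\big(s\log(2ks)+\log(1/\delta)\big)$. This gives the claimed coefficient length.

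For every outcome and every $x$,

$$\Big|\frac{a_{u,j}\cdot x-b_{u,j}}T-(x_u-j)\Big|\ \le\ \frac{s\|x\|_\infty+1}{8sB}\ <\ \frac14\max\Big\{1,\frac{\|x\|_\infty}B\Big\}.\tag{3}$$

**Claim A.5.** *Suppose that for each $u$ there are $j,j'$ with $a_{u,j}\cdot x\ge b_{u,j}$ and $a_{u,j'}\cdot x\le b_{u,j'}$. Then $\|x\|_\infty\le B$.*

*Proof.* Suppose that $\mu=\|x\|_\infty>B$. By (3), $\mu<2k+\mu/(4B)$. Hence $B-\frac14<\mu\big(1-\frac1{4B}\big)<B-1$, a contradiction. □

Every feasible point meets the hypothesis of Claim A.5, by the two unit clauses in (2). So the region is bounded.

For $\mathbf j\in[2k]^S$, let $I(\mathbf j)=\{\alpha_{u,j_u}:u\in S\}$. Its matrix is strictly diagonally dominant, so $I(\mathbf j)$ is a basis. Its vertex $v$ also meets the hypothesis of Claim A.5, and (3) then gives $|v_u-j_u|<1/4$.

Applying (3) again shows that $\alpha_{u,j}$ is true at $v$ for $j>j_u$ and false for $j<j_u$. With these values substituted, the clauses (2) for $u$ reduce to a single literal on $\alpha_{u,j_u}$. Exactly one sign vector therefore satisfies the formula, and $J_{I(\mathbf j)}=\pm1$.

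Since the cliques $K_u$ witness that $S$ is coupled, $Z_{I(\mathbf j)}$ is fully indecomposable. Different vectors $\mathbf j$ have different row sets and hence different blocks. Thus $\kappa\ge(2k)^s$ whenever the formula is in general position, and Theorem 4.3 gives (iii).

Finally, add $0<x_v\le1$ for each vertex $v\notin S$. Add the redundant inequality $x_u+x_v\le2B$ for each edge $uv$ of $G$. The volume is unchanged, and the primal graph becomes exactly $G$. Properties (i) and (ii) follow from the construction. □

### A.4 Theorem 3.3

*Proof of (i).* Let $V$ be the value of the model. Let $\Pi$ be the product of $|D(A)|$ over all blocks with $D(A)\ne0$. Let $W$ be the product of the denominators of all coefficients of the weights. Put

$$K=W\,(n+d)!\,\Pi^{n+d}.$$

We show that $KV$ is an integer. Up to a null set, the region is a disjoint union of bounded full-dimensional cells of the arrangement. On each cell the integrand is a polynomial of degree at most $d$, with coefficients in $W^{-1}\mathbb Z$.

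Triangulate the closure of each cell using only its own vertices. Each vertex solves a nonsingular system $A_Ix=b_I$. By Fact 2.4, $\det A_I$ divides $\Pi$, so all vertices lie in $\Pi^{-1}\mathbb Z^n$.

On a simplex $\Sigma$ with vertices $q_0,\dots,q_n$, expand a monomial in barycentric coordinates. Dirichlet's integral gives

$$\int_\Sigma x_{i_1}\cdots x_{i_e}\,dx=\frac{|\det(q_1-q_0,\dots,q_n-q_0)|}{(n+e)!}\sum_{\varphi:[e]\to\{0,\dots,n\}}\ \prod_{t=0}^n|\varphi^{-1}(t)|!\ \prod_{r=1}^e(q_{\varphi(r)})_{i_r}.\tag{4}$$

For $e\le d$, multiplying (4) by $(n+d)!\,\Pi^{n+d}$ gives an integer. Hence $KV\in\mathbb Z$.

It remains to bound the sizes. A minor is at most the product of the $\ell_1$-norms of its rows. So its logarithm is at most the sum of the encoding lengths of these rows. By Lemma 3.2, each row belongs to at most $(m+1)^{\sigma-1}(n+1)^\sigma$ blocks. Therefore $\log\Pi\le(n+1)^\sigma N^\sigma$.

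By Cramer's rule, all vertex coordinates are at most $2^N$ in absolute value. Thus $|V|\le2^{O((n+d)N)}$. Together with $W\le2^N$, these estimates give the bound on $\operatorname{len}(V)$. □

*Proof of (ii).* Apply Proposition 4.4 to a coupled set of size $\sigma$, with $\delta=1/2$, and fix a successful outcome. Its size is $O_G(k\log^2k)$, and its value has at least $(2k)^\sigma$ bits. Choose $k=\Theta_G(N/\log^2N)$ so that the size is at most $N$. □

### A.5 Corollary 3.4

*Proof.* Clearly (c) implies (b).

Suppose that (a) fails. For every $c_0$, some $G\in\mathcal C$ has a cycle of length $c\ge c_0$. Apply Proposition 4.4 to this cycle, with cliques of size two. As in the proof of Theorem 3.3(ii), we obtain unweighted models with at most two variables per clause and values of length $\Omega_G(N^c/\log^{2c}N)$. A solver needs at least this much time to write its output. Since $c_0$ is arbitrary, this refutes (b) and proves the last assertion of the corollary.

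Now assume (a). By Lemma 3.2, blocks have bounded order. The integer $K$ of Appendix A.4 can therefore be computed in polynomial time. We express $V$ as a sum of exponentially many efficiently computable rationals.

For $\tau\in\{-,0,+\}^m$, let

$$F_\tau=\{x:\operatorname{sign}(a_i\cdot x-b_i)=\tau_i\text{ for all }i\}.$$

Linear programming decides in polynomial time whether $F_\tau$ is empty. If it is not, we can compute its dimension and a rational point $q(\tau)\in F_\tau$ that depends only on $\tau$ and the input. A nonempty $F_\tau$ lies in the closure of a nonempty $F_{\tau'}$ exactly when $\tau_i\in\{0,\tau_i'\}$ for all $i$.

Consider chains $\tau^0,\dots,\tau^n$ in this order, with $\dim F_{\tau^t}=t$ and with $F_{\tau^n}$ satisfying $\Delta$. The simplices with vertices $q(\tau^0),\dots,q(\tau^n)$ form barycentric subdivisions of the closures of the satisfying cells.

Let a string $y$ of fixed polynomial length $L$ encode, uniquely, three things: such a chain, one monomial from each weight active on its last cell, and a map $\varphi$ as in (4). Let $r(y)$ be the corresponding term of (4), multiplied by the coefficients of the chosen monomials. Put $r(y)=0$ for invalid strings. Then $r$ is computable in polynomial time and $V=\sum_yr(y)$.

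The integer

$$H=\sum_{y\in\{0,1\}^L}\big\lfloor2^{L+2}K\,r(y)\big\rfloor$$

is a difference of two #P functions, and $|H/2^{L+2}-KV|\le1/4$. Rounding recovers the integer $KV$, and hence $V$. This proves (c). □

### A.6 Theorem 3.5

*Proof.* Let $s=n-\lceil\log n\rceil\ge3$. Take a path on $s-1$ vertices and join all of them to a new apex. Attach to the apex a pendant path with $\lceil\log n\rceil$ further vertices. The resulting graph has treewidth two, diameter $\lceil\log n\rceil+1$, and a cycle of length $s$.

Apply Proposition 4.4 to this cycle, with cliques of size two, $k=1$ and $\delta=2^{-n}$. The formula is a conjunction of inequalities in at most two variables. Its coefficients have $O(n^2\log^2n)$ bits, and the construction in Appendix A.3 samples it in polynomial time.

With probability at least $1-2^{-n}$, the denominator has at least $2^s\ge2^n/(2n)$ bits. Any fraction representing the volume has a denominator at least this long. □

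### A.7 Proposition 3.6

*Proof.* Take the constraints $x>0$ and $0<y_i\le2^{i-1}x$ for $i\in[k]$. Give the literal $x>0$ the weight $e^{-x}$, and each literal $y_i>0$ the weight $e^{-y_i}$. The primal graph is a star, and the value is

$$\int_0^\infty e^{-x}\prod_{i=1}^k\big(1-e^{-2^{i-1}x}\big)\,dx=\sum_{j=1}^{2^k}\frac{\varepsilon_j}j,$$

where $\varepsilon_j=\pm1$ according to the parity of the number of ones in the binary expansion of $j-1$.

A prime in $(2^{k-1},2^k]$ divides exactly one $j$ in this sum, so it divides the reduced denominator. By the prime number theorem, the product of these primes has $\Omega(2^k)$ bits.

To obtain a prescribed diameter, attach at $x$ a path of new variables, each confined to $(0,1]$. Create its edges with redundant inequalities saying that the sum of the two endpoints is positive. The value is unchanged. Paths with $\lfloor n/2\rfloor$ and $\lceil\log n\rceil$ new vertices give the two stated classes, and in both cases $k=\Omega(n)$. □
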